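# Restarted ergodic means for nonexpansive semigroups and mappings: the optimal rate for every number of restarts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a fixed point of a nonexpansive mapping, or a common fixed point of a one-parameter nonexpansive semigroup, can be approximated from $k$ orbit segments of total length $N$. Suppose that the underlying real Hilbert space is infinite-dimensional and that a fixed point lies within distance $R$ of the initial point. Then the smallest residual that a deterministic method can guarantee is $RN^{-1+2^{-k}}$, up to absolute constants. This rate is attained by restarting from the Cesàro mean over a short, suitably placed window. For $k\le\log_2\log_2N-3$, the lower bound also holds for randomized methods, and for deterministic methods in dimension $3k+3$. Thus $\log_2\log_2N+O(1)$ restarts are necessary and sufficient to pass from the rate $N^{-1/2}$ of the nonlinear ergodic theorem to the optimal rate $N^{-1}$. We apply the result to common solutions of semigroup, convex minimization and generalized equilibrium problems.

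**Mathematics subject classification:** 47H09; 47H20; 47H25; 47J25; 90C60.

**Keywords and phrases:** Nonexpansive semigroup; Cesàro mean; restart; rate of asymptotic regularity; lower complexity bound; maximal monotone operator; Hilbert space.

## 1 Introduction

Throughout, $H$ denotes a real Hilbert space and $C$ a nonempty closed convex subset of it. The time set $\mathbb T$ is either $[0,\infty)$ with Lebesgue measure or $\{0,1,2,\dots\}$ with counting measure, and $\int_a^b$ means integration over $\mathbb T\cap[a,b)$. By a *nonexpansive semigroup* we mean a family $\mathcal T=\{G(t):t\in\mathbb T\}$ of self-mappings of $C$ such that

(i) $G(0)=I$ and $G(s+t)=G(s)G(t)$;

(ii) $\|G(t)x-G(t)y\|\le\|x-y\|$ for $x,y\in C$;

(iii) every orbit $t\mapsto G(t)x$ is continuous.

In discrete time, $G(t)=T^t$ for a single nonexpansive mapping $T$. Such a mapping is *firmly nonexpansive* if $2T-I$ is nonexpansive. We write $F(\mathcal T)$ for the set of common fixed points and put

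$$D(x,n):=\sup\{\|G(t)x-x\|:\ t\in\mathbb T,\ t\le n\}.\tag{1}$$

The *residual* of $x$ is $D(x,1)$, which in discrete time equals $\|Tx-x\|$. We assume that $F(\mathcal T)$ contains a point within distance $R$ of a given point $x_0\in C$.

In 1975 and 1976, Baillon [2] and Baillon and Brezis [3] proved that the Cesàro means

$$\overline G_tx_0:=\frac1t\int_0^tG(s)x_0\,ds\tag{2}$$

converge weakly to a common fixed point. The standard argument shows that $\overline G_Nx_0$ has residual $O(R/\sqrt N)$ (see [16]). For linear semigroups the residual is $O(R/N)$.

In 1997, Shimizu and Takahashi [19] obtained strong convergence by using these means repeatedly:

$$x_{n+1}=\alpha_nx_0+(1-\alpha_n)\overline G_{t_n}x_n,\qquad t_n\to\infty.\tag{3}$$

Many later algorithms have the same form. Following Shehu [18], Okeke and Mewomo [14] studied

$$x_{n+1}=\beta_nx_n+(1-\beta_n)\overline G_{t_n}y_n,\tag{4}$$

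where $y_n$ is obtained from $x_n$ by an equilibrium step, a regularized gradient-projection step and a viscosity step. Each step of (3) or (4) follows one orbit for some time, averages it, and starts a new orbit. The convergence theorems in these papers give no rate, so they do not show what is gained by averaging more than once.

A second line of work concerns Halpern's iteration [10] for a single mapping,

$$x_{n+1}=\frac1{n+2}x_0+\frac{n+1}{n+2}Tx_n.\tag{5}$$

Sabach and Shtern [17] found the rate $O(1/N)$ for an iteration of this kind. The sharp result is due to Lieder [12] and to Park and Ryu [15]; see also Kim [11] and, for other exactly optimal methods, [24].

**Theorem 1.** [12, 15] *The iteration (5) satisfies $\|Tx_N-x_N\|\le 2R/(N+1)$. In sufficiently high dimension, no deterministic method using $N$ evaluations of $T$ has a better guarantee.*

The mean (2) uses one orbit, whereas (5) leaves its orbit after every evaluation. Between them lie the schemes (3) and (4), cycled extrapolation methods [20], and the restarts from averages used in linear programming, which are analysed in [1] under a sharpness condition. The following definition covers this whole range.

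**Definition 1.** Let $k,N$ be positive integers. For $j=1,\dots,k$, a *$(k,N)$-method* selects a point $y_j\in C$ and a length $t_j\in\mathbb T$, subject to $t_1+\dots+t_k\le N$. It is then shown the orbit segment $(G(t)y_j)_{t\le t_j}$, called its $j$-th *run*. Finally it returns a point $y_{k+1}\in C$. Each choice may depend in any way on $x_0$, $R$ and the earlier runs. In a *randomized* method the choices are measurable functions of these data and of a random seed.

In this paper we prove that, in infinite dimension, the best residual guaranteed by a deterministic $(k,N)$-method is

$$R\,N^{-1+2^{-k}}\tag{6}$$

up to absolute constants, for all $k$ and $N$ and for both time sets (Theorem 4). One, two and three runs give the rates $N^{-1/2}$, $N^{-3/4}$ and $N^{-7/8}$. In particular, the order of Theorem 1 is reached by plain iteration interrupted about $\log_2\log_2N$ times, with no anchor, momentum or error bound. This number of runs cannot be reduced by more than an additive constant, even with randomization (Corollary 1). To our knowledge, neither the intermediate rates nor these lower bounds have appeared before.

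Some ingredients are classical. Inequality (11) below is a form of Zarantonello's inequality [25]. Hiding unexplored directions from a method goes back to Nemirovsky and Yudin [13], and making an example insensitive to small components in order to handle randomization is an idea used in [22]. Doubly exponential schedules also occur in online learning with few switches [7]. The new elements are the restart estimate of Lemma 6, with its shrinking windows, and the nested monotone operators of Lemma 8.

## 2 Preliminaries

We identify a set-valued operator with its graph. It is *monotone* if $\langle w-w',x-x'\rangle\ge0$ for any two of its elements $(x,w)$ and $(x',w')$. The metric projection onto a closed convex set $K$ is denoted by $P_K$. The first lemma follows by expanding the square.

**Lemma 1.** *Let $u:\mathbb T\to H$ be continuous, $m\in\mathbb T$, $n$ a positive integer and $\sigma=\frac1n\int_m^{m+n}u(s)\,ds$. Then for every $z\in H$,*

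$$\frac1n\int_m^{m+n}\|u(s)-z\|^2ds=\|\sigma-z\|^2+\frac1n\int_m^{m+n}\|u(s)-\sigma\|^2ds.\tag{7}$$

The next lemma is the Debrunner–Flor extension theorem applied to the inverse operator, together with the surjectivity of maximal monotone operators with bounded domain.

**Lemma 2.** [4, Chapter 21] *A nonempty monotone operator with bounded range has a maximal monotone extension with bounded range. The domain of such an extension is the whole space.*

**Lemma 3.** [6] *Let $A$ be maximal monotone with domain $H$. For every $x\in H$ there is a unique locally Lipschitz function $u$ with $u(0)=x$ and $-u'(t)\in Au(t)$ almost everywhere. The mappings $x\mapsto u(t)$ form a nonexpansive semigroup. The resolvent $(I+A)^{-1}$ is defined on $H$ and is firmly nonexpansive. Both fix every zero of $A$.*

By the *semigroup generated by $A$* we mean this flow in continuous time, and the powers of $(I+A)^{-1}$ in discrete time.

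The last two lemmas are needed only in Section 4.

**Lemma 4.** [4, Chapter 4] *If $T:C\to C$ is nonexpansive, $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$, then $Tx=x$.*

**Lemma 5.** [23] *Suppose that $s_n\ge0$ and $s_{n+1}\le(1-\theta_n)s_n+\theta_nb_n$, where $\theta_n\in(0,1)$, $\sum\theta_n=\infty$ and $\limsup b_n\le0$. Then $s_n\to0$.*

## 3 Main Results

We first measure the effect of one restart. For $y\in C$ and a positive integer $n$, define the moving mean and the moving variance of the orbit of $y$ by

$$\sigma(m)=\frac1n\int_m^{m+n}G(s)y\,ds,\qquad V(m)=\frac1n\int_m^{m+n}\|G(s)y-\sigma(m)\|^2ds.\tag{8}$$

**Lemma 6.** *Let $\mathcal T$ be a nonexpansive semigroup on $C$, let $y\in C$, and let $n,n',\ell$ be positive integers. Then $V$ is nonincreasing, and*

$$D(\sigma(m),n')\le\frac{n'}nD(y,n)+\sqrt{V(m)-V(m+n')},\qquad m\in\mathbb T,\tag{9}$$

$$\frac1\ell\int_0^\ell\big(V(m)-V(m+n')\big)\,dm\le\frac{n'}\ell D(y,n)^2.\tag{10}$$

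*Proof.* Write $u(s)=G(s)y$. Let $t\in\mathbb T$ and $z=G(t)\sigma(m)$. By nonexpansiveness,

$$\frac1n\int_{m+t}^{m+t+n}\|u(s)-z\|^2ds\le V(m).$$

By Lemma 1, this says that

$$\|G(t)\sigma(m)-\sigma(m+t)\|^2\le V(m)-V(m+t).\tag{11}$$

In particular $V$ is nonincreasing. Since $\|u(s+n)-u(s)\|\le\|u(n)-u(0)\|$, we also have

$$\|\sigma(m+t)-\sigma(m)\|=\frac1n\Big\|\int_m^{m+t}\big(u(s+n)-u(s)\big)ds\Big\|\le\frac tnD(y,n).$$

Combining this with (11) for $t\le n'$ gives (9). Finally,

$$\int_0^\ell\big(V(m)-V(m+n')\big)dm=\int_0^{n'}V(m)\,dm-\int_\ell^{\ell+n'}V(m)\,dm\le n'V(0),$$

and $V(0)\le D(y,n)^2$ by (7) with $z=y$. This proves (10). □

Thus, for a well placed window, a bound on the average speed $D(\cdot,n)/n$ passes with little loss from the time scale $n$ to any scale $n'$ well above $n^2/\ell$. To iterate this, put

$$q_j:=N^{-2^{\,j-1-k}},\qquad 1\le j\le k+1,$$

so that $q_1=N^{-2^{-k}}$, $q_{j+1}=q_j^2$ and $q_{k+1}=1/N$. Define

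$$\nu_j=8^{-j}Nq_j,\qquad n_j=\lceil\nu_j\rceil,\qquad \ell_j=\lceil2^{-j-1}N\rceil.\tag{12}$$

Note that $n_{k+1}=1$. Starting from $y_1=x_0$, for $j=1,\dots,k$ let

$$\begin{cases}m_j\in\operatorname{argmin}\{V_j(m)-V_j(m+n_{j+1}):\ m\in\mathbb T,\ m\le\ell_j\},\\[4pt] y_{j+1}=\dfrac1{n_j}\displaystyle\int_{m_j}^{m_j+n_j}G(s)y_j\,ds,\end{cases}\tag{13}$$

where $V_j$ is the variance (8) for $y=y_j$ and $n=n_j$. The minimum exists by continuity. The algorithm does not use $R$.

**Theorem 2.** *Let $\mathcal T$ be a nonexpansive semigroup on $C$ with a common fixed point within distance $R$ of $x_0$. Let $N\ge256$ and $1\le k\le\lceil\log_2\log_2N\rceil$. Then (13) is a $(k,N)$-method, $\|y_{k+1}-p\|\le\|x_0-p\|$ for every $p\in F(\mathcal T)$, and*

$$D(y_{k+1},1)\le2^{10}R\,N^{-1+2^{-k}}.$$

*If the $m_j$ are instead drawn independently and uniformly from $\mathbb T\cap[0,\ell_j)$, the same bound holds for the expected residual.*

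*Proof.* The $j$-th run needs length at most $\ell_j+n_j+n_{j+1}$. Since $3k\le3\log_2N\le N/3$, the total length is at most

$$\frac N2+\frac N7+\frac N{56}+3k\le N.$$

Each $y_{j+1}$ is an average of points on the orbit of $y_j$, so $\|y_{j+1}-p\|\le\|y_j-p\|$ for $p\in F(\mathcal T)$.

Put $w_j=D(y_j,n_j)/n_j$. Then $w_{k+1}=D(y_{k+1},1)$ and $w_1\le2R/\nu_1=16RN^{-1+2^{-k}}$. A minimum does not exceed an average, so Lemma 6 gives

$$w_{j+1}\le w_j\Big(1+\frac{n_j}{\sqrt{\ell_jn_{j+1}}}\Big).\tag{14}$$

We have $n_j\le\nu_j+1$, $n_{j+1}\ge\max\{\nu_{j+1},1\}$ and $\nu_j^2/\nu_{j+1}=8^{1-j}N$. Hence

$$\frac{n_j}{\sqrt{\ell_jn_{j+1}}}\le\frac{\nu_j}{\sqrt{\ell_j\nu_{j+1}}}+\frac1{\sqrt{\ell_j}}\le2^{2-j}+\ell_j^{-1/2}.$$

Now $\prod_{j\ge1}(1+2^{2-j})\le9e^{1/2}<16$. Since $2^k\le2\log_2N$ and $N\ge256$,

$$\sum_{j=1}^k\ell_j^{-1/2}\le\frac{2^{(k+1)/2}}{(1-2^{-1/2})\sqrt N}\le7\sqrt{\frac{\log_2N}N}<\ln4.$$

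Using $1+a+b\le(1+a)e^b$ in (14), we obtain $w_{k+1}\le64w_1$, as required.

For random $m_j$, Lemma 6 and Jensen's inequality give (14) with $w_{j+1}$ replaced by its conditional expectation given $y_j$. The rest of the proof is unchanged. □

We turn to the lower bound. The example consists of $k+1$ planar rotations with decreasing radii $r_j$. At level $j$ we add a friction which is too weak to bring an orbit near the centre in time $N$. This friction makes the monotonicity inequality strict, with a margin of about $r_j^2/N$. The margin allows us to hide another rotation, of radius $r_{j+1}\approx r_j^2/N$, in a new plane.

From here through Theorem 3, assume that $N\ge2^{2^{k+3}}$, so that $q_j\le2^{-2^{j+2}}$. Put $a_j=\frac14+2^{-j-1}$ for $j\ge1$, and for $1\le j\le k+1$ let

$$\delta_j=2^{-j-3},\qquad c_j=a_j-\delta_j=a_{j+1}+\delta_j,\qquad r_j=2^{2j+9}Nq_j,\qquad\lambda_j=\frac{\delta_jr_j^2}{2N}.\tag{15}$$

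Then $r_{k+1}=2^{2k+11}$, $r_{j+1}/r_j=4q_j$ and $\lambda_j/r_j=2^{j+5}q_j$. Consequently, for $1\le j\le k$,

$$2\le r_{j+1}\le\frac{r_j}2,\qquad\lambda_j\delta_j=r_{j+1},\qquad\lambda_j\ge1,\qquad\lambda_{j+1}\le\frac{r_{j+1}}{12}.\tag{16}$$

Regard $X_j=\mathbb C^j$ as a real Hilbert space, with points $x=(x^1,\dots,x^j)$. Define

$$B_jx=\Big(\frac{\mathrm i\,(x^l-r_l)}{r_l}\Big)_{l\le j},\qquad\rho_j(x)=\|B_jx\|,\qquad\varphi_j(x)=\lambda_j\max\{\rho_j(x)-a_{j+1},0\}.$$

The linear part $S_j$ of $B_j$ is skew-symmetric and has norm $1/r_j$. The function $\varphi_j$ is convex, and its subgradients have norm at most $\lambda_j/r_j$. Therefore

$$K_j:=\{(x,B_jx+g):\ \rho_j(x)\le a_j,\ g\in\partial\varphi_j(x)\}\tag{17}$$

is a monotone operator with bounded range.

**Lemma 7.** *Let $j\le k$, let $A\supset K_j$ be a monotone operator on $X_j$, and let $(x,w)\in A$.*

*(i) If $\rho_j(x)<a_j$, then $\|w-B_jx\|\le\lambda_j/r_j$.*

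*(ii) If $\rho_j(x)>c_j$ and $\rho_j(x')\le a_{j+1}$, then*

$$\langle w-B_jx',x-x'\rangle\ge r_{j+1}\max\{1,\|B_jx-B_jx'\|\}.$$

*Proof.* (i) Let $d$ be a unit vector. For small $\theta>0$, the point $z=x+\theta d$ satisfies $\rho_j(z)\le a_j$. Take $g\in\partial\varphi_j(z)$. Monotonicity gives $\langle B_jz+g-w,d\rangle\ge0$, and skew-symmetry gives $\langle B_jz,d\rangle=\langle B_jx,d\rangle$. Hence $\langle w-B_jx,d\rangle\le\|g\|\le\lambda_j/r_j$.

(ii) Choose $\theta\in(0,1)$ such that $z=x'+\theta(x-x')$ satisfies $\rho_j(z)=c_j$, and take $g\in\partial\varphi_j(z)$. Then $(z,B_jz+g)\in A$, so $\langle w-B_jz-g,x-x'\rangle\ge0$. Also $\langle B_jz-B_jx',x-x'\rangle=0$. Thus

$$\langle w-B_jx',x-x'\rangle\ge\frac{\langle g,z-x'\rangle}\theta\ge\frac{\varphi_j(z)-\varphi_j(x')}\theta=\frac{\lambda_j\delta_j}\theta=\frac{r_{j+1}}\theta.$$

It remains to note that $\theta<1$ and $\theta\|B_jx-B_jx'\|=\|B_jz-B_jx'\|\le c_j+a_{j+1}\le1$. □

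**Lemma 8.** *There are maximal monotone operators $A_j\supset K_j$ on $X_j$, $1\le j\le k+1$, with bounded range and full domain, such that for $j\le k$ the operator $A_{j+1}$ contains*

$$Z_j:=\big\{\big((x,\xi),(w,0)\big):\ (x,w)\in A_j,\ \rho_j(x)>c_j,\ \xi\in\mathbb C,\ |\xi|\le\tfrac12\big\}.\tag{18}$$

*Proof.* Obtain $A_1$ from $K_1$ by Lemma 2, and suppose that $A_j$ has been constructed. Each of $Z_j$ and $K_{j+1}$ is monotone with bounded range. By Lemma 2, it suffices to check monotonicity between an element of one and an element of the other.

Write $r=r_{j+1}$. Let $(v,(w,0))\in Z_j$ with $v=(x,\xi)$, and let $(v',B_{j+1}v'+g)\in K_{j+1}$ with $v'=(x',\xi')$. Then $\rho_j(x')\le a_{j+1}$ and $|\xi'-r|\le r/2$. We must show that

$$\Delta:=\langle w-B_jx',x-x'\rangle-\Big\langle\frac{\mathrm i(\xi'-r)}r,\xi-\xi'\Big\rangle-\langle g,v-v'\rangle\ge0.$$

Put $\Lambda=\max\{1,\|B_jx-B_jx'\|\}$. By Lemma 7(ii), the first inner product is at least $r\Lambda$. For the second,

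$$\Big\langle\frac{\mathrm i(\xi'-r)}r,\xi-\xi'\Big\rangle=\Big\langle\frac{\mathrm i(\xi'-r)}r,\xi-r\Big\rangle\le\frac12\Big(r+\frac12\Big)\le\frac34r.$$

Since $|\xi-\xi'|\le2r$, the third satisfies

$$\langle g,v-v'\rangle\le\varphi_{j+1}(v)-\varphi_{j+1}(v')\le\lambda_{j+1}\|B_{j+1}v-B_{j+1}v'\|\le\lambda_{j+1}(\Lambda+2)\le3\lambda_{j+1}\Lambda.$$

Hence $\Delta\ge\Lambda(r/4-3\lambda_{j+1})\ge0$ by (16). □

Let $G_j$ be the semigroup generated by $A_j$. The next lemma says that a run reveals at most one new plane.

**Lemma 9.** *Let $1\le j\le k$, and let $y\in X_{k+1}$ satisfy $|y^l|\le\frac12$ for all $l\ge j$. Then for $t\in\mathbb T$ with $t\le N$,*

$$G_{k+1}(t)y=\big(G_j(t)(y^1,\dots,y^j),\,y^{j+1},\dots,y^{k+1}\big).$$

*Proof.* It suffices to prove, for every $j\le k$, that

$$G_{j+1}(t)(x,\xi)=(G_j(t)x,\xi)\quad\text{if }x\in X_j,\ |x^j|\le\tfrac12,\ |\xi|\le\tfrac12,\ t\le N.\tag{19}$$

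The lemma then follows by applying (19) at the levels $k,k-1,\dots,j$.

Let $u(t)=G_j(t)x$ and $h(t)=\min\{\rho_j(u(t)),a_j\}$. Since $\rho_j(x)\ge|x^j-r_j|/r_j\ge\frac12$, we have $h(0)=a_j$.

In continuous time, Lemma 7(i) gives $u'=-B_ju-e$ with $\|e\|\le\lambda_j/r_j$ at almost every time at which $\rho_j(u)<a_j$. At these times $(B_ju)'=-S_jB_ju-S_je$, and $S_jB_ju$ is orthogonal to $B_ju$. Hence the locally Lipschitz function $h$ satisfies $h'\ge-\lambda_j/r_j^2$ almost everywhere.

In discrete time, suppose that $z=u(t+1)$ satisfies $\rho_j(z)<a_j$. Since $u(t)-z\in A_jz$, we have $u(t)=z+B_jz+e$ with $\|e\|\le\lambda_j/r_j$. Therefore

$$\rho_j(u(t))=\|B_jz+S_jB_jz+S_je\|\le\rho_j(z)\sqrt{1+r_j^{-2}}+\frac{\lambda_j}{r_j^2}\le\rho_j(z)+\frac{\lambda_j+1/4}{r_j^2}.$$

So $h(t+1)\ge h(t)-(\lambda_j+\frac14)/r_j^2$. This inequality is trivial if $\rho_j(z)\ge a_j$.

In both cases, since $\lambda_j\ge1$, we get for $t\le N$

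$$\rho_j(u(t))\ge a_j-\frac{5\lambda_jN}{4r_j^2}=a_j-\frac58\delta_j>c_j.$$

As $Z_j\subset A_{j+1}$, the curve $(u(t),\xi)$ satisfies the differential inclusion, or the resolvent recursion, for $A_{j+1}$ up to time $N$. Uniqueness gives (19). □

**Lemma 10.** *The point $p=(r_1,\dots,r_{k+1})$ is a zero of $A_{k+1}$, and $\|p\|\le2r_1$. If $y\in X_{k+1}$ and $|y^{k+1}|\le\frac12$, then $\|G_{k+1}(1)y-y\|\ge\frac15$.*

*Proof.* We omit the index $k+1$ from $A$, $B$, $G$ and $\rho$. On the set $\Omega=\{\rho\le\frac14\}$ we have $Bx\in Ax$. In particular $0\in Ap$, and $\|p\|\le2r_1$ by (16).

Put $\zeta_l=e^{-\mathrm i/r_l}$ in continuous time and $\zeta_l=(1+\mathrm i/r_l)^{-1}$ in discrete time. Since $r_l\ge2$, we have $|\zeta_l|\le1$ and $|1-\zeta_l|\ge4/(5r_l)$. Let $\Theta x=(r_l+\zeta_l(x^l-r_l))_l$. The set $\Omega$ is invariant under the semigroup generated by $B$, so $G(1)=\Theta$ on $\Omega$.

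For $\mu\ge0$, the equation $x+\mu(x-\Theta x)=y$ has the solution

$$x^l=r_l+\frac{y^l-r_l}{1+\mu(1-\zeta_l)}.$$

This point moves continuously from $y$ towards $p$ as $\mu$ goes from $0$ to $\infty$. Since $\rho(y)\ge\frac12$, there is $\mu>0$ with $\rho(x)=\frac14$. The operator $I-G(1)$ is monotone and $y-x=\mu(x-\Theta x)$. Hence

$$\langle y-G(1)y,\,x-\Theta x\rangle\ge\|x-\Theta x\|^2.$$

It follows that $\|y-G(1)y\|\ge\|x-\Theta x\|\ge\frac45\rho(x)=\frac15$. □

**Theorem 3.** *Let $C=H$, $x_0\in H$, $R>0$ and $1\le k\le\log_2\log_2N-3$.*

*(i) Suppose that $\dim H\ge3k+3$. For every deterministic $(k,N)$-method there is a maximal monotone operator $A$, with domain $H$ and a zero within distance $R$ of $x_0$, such that on the semigroup generated by $A$ the output satisfies*

$$\|G(1)y_{k+1}-y_{k+1}\|\ge2^{-15}R\,N^{-1+2^{-k}}.$$

*(ii) Suppose that $H$ is infinite-dimensional. For every randomized $(k,N)$-method and every $\eta>0$ there is such an operator for which this inequality holds with probability at least $1-\eta$.*

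*Both assertions remain true if each of the $k$ runs is allowed length $N$.*

*Proof.* After a translation and a dilation we may assume that $x_0=0$ and $R=2r_1=2^{12}N^{1-2^{-k}}$. It then suffices to obtain the lower bound $\frac15$.

We choose mutually orthogonal planes $E_1,\dots,E_{k+1}\subset H$ in succession and identify each with $\mathbb C$. The first $j$ of them define a linear isometry $U_j:X_j\to H$. The operator $U_jA_jU_j^*$ is the direct sum of a copy of $A_j$ and a zero operator. It is therefore maximal monotone with domain $H$, and it generates

$$\widetilde G_j(t)y=y+U_j\big(G_j(t)U_j^*y-U_j^*y\big).\tag{20}$$

Simulate the method, answering its $j$-th run with $\widetilde G_j$. Once $E_1,\dots,E_{j-1}$ are fixed, the simulation determines $y_1,\dots,y_j$. We then choose $E_j$, orthogonal to the earlier planes, so that

$$\|P_{E_j}y_i\|\le\tfrac12,\qquad i=1,\dots,j.\tag{21}$$

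In case (i), take $E_j$ orthogonal to $y_1,\dots,y_j$. This is possible because $\dim H\ge2(j-1)+j+2$.

In case (ii), the $y_i$ are random vectors. Take an infinite sequence of mutually orthogonal planes, all orthogonal to $E_1,\dots,E_{j-1}$. By Bessel's inequality, the projections of $y_1,\dots,y_j$ onto these planes tend to zero for every seed, and hence in probability. So one fixed plane $E_j$ satisfies (21) with probability at least $1-\eta/(k+1)$.

Let $A=U_{k+1}A_{k+1}U_{k+1}^*$. By Lemma 10 it has a zero of norm at most $R$. Suppose that (21) holds for all $j\le k+1$, which in case (ii) has probability at least $1-\eta$. Then all coordinates of $U_{k+1}^*y_j$ with index $l\ge j$ have modulus at most $\frac12$. Lemma 9 gives

$$\widetilde G_{k+1}(t)y_j=\widetilde G_j(t)y_j,\qquad t\le N,\quad j\le k.$$

By induction on $j$, the simulation coincides with the actual execution of the method on the semigroup generated by $A$. Lemma 10, applied to $U_{k+1}^*y_{k+1}$, completes the proof. □

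For larger $k$ we need only a bound of order $R/N$. In discrete time it is contained in [15]. The following version of the usual shift example covers both time sets.

**Lemma 11.** *Let $C=H$ be infinite-dimensional and let $k,N\ge1$. For every deterministic $(k,N)$-method there is a nonexpansive semigroup, with a common fixed point within distance $R$ of $x_0$, for which $\|G(1)y_{k+1}-y_{k+1}\|\ge R/(4N)$. In discrete time, $G(1)$ can be taken firmly nonexpansive.*

*Proof.* Assume that $x_0=0$, and put $a=R/\sqrt{N+1}$. On $L^2(0,N+1)$ define a nonexpansive semigroup by

$$(\Sigma(t)v)(s)=\begin{cases}a,&s<t,\\ v(s-t),&s\ge t.\end{cases}$$

Let $G_0=\Sigma$ in continuous time. In discrete time, let $G_0$ consist of the powers of the firmly nonexpansive mapping $\frac12(I+\Sigma(1))$. The constant function $a$ is a common fixed point of norm $R$.

If $v$ vanishes beyond $s$, then $G_0(t)v$ vanishes beyond $s+t$. If $v$ vanishes beyond $N$, then $\Sigma(1)v-v$ has Lebesgue integral $a$. In that case the Cauchy–Schwarz inequality gives

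$$\|G_0(1)v-v\|\ge\frac a{2\sqrt{N+1}}\ge\frac R{4N}.$$

We transfer $G_0$ to $H$ as in (20), using a linear isometry $U$ built during the execution. Fix mutually orthogonal infinite-dimensional closed subspaces $H_1,\dots,H_{k+1}$ of $H$. Put $s_0=0$, $s_j=t_1+\dots+t_j$ for $j\le k$, and $s_{k+1}=N+1$. Once $y_j$ and $s_j$ are known, define $U$ on $L^2(s_{j-1},s_j)$ with range in $H_j\cap\{y_1,\dots,y_j\}^\perp$.

Then $U^*y_j$ vanishes beyond $s_{j-1}$. So the $j$-th run depends only on the part of $U$ already defined, and the construction is consistent. Finally, $U^*y_{k+1}$ vanishes beyond $s_k\le N$, which gives the bound. □

Let $\mathcal E(k,N)$ be the infimum, over deterministic $(k,N)$-methods, of the worst-case residual $D(y_{k+1},1)$. The worst case is taken over all nonexpansive semigroups on $H$ with a common fixed point within distance $R$ of $x_0$.

**Theorem 4.** *Let $H$ be an infinite-dimensional real Hilbert space. In both continuous and discrete time, and for all positive integers $k$ and $N$,*

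$$2^{-15}R\,N^{-1+2^{-k}}\le\mathcal E(k,N)\le2^{11}R\,N^{-1+2^{-k}}.$$

*In discrete time the same bounds hold for the class of firmly nonexpansive mappings.*

*Proof.* If $N<256$, return $x_0$, whose residual is at most $2R\le2^9R/N$. Otherwise put $k_*=\lceil\log_2\log_2N\rceil$ and apply Theorem 2 with $\min\{k,k_*\}$ runs. Since $N^{2^{-k_*}}\le2$, this gives the upper bound.

If $N\ge2^{2^{k+3}}$, the lower bound is Theorem 3(i). Otherwise $N^{2^{-k}}<2^8$, and it follows from Lemma 11. In discrete time both examples are firmly nonexpansive. □

*Remark 1.* Theorem 3 with $k=1$ shows that the order $N^{-1/2}$ for the means (2) is sharp already in $\mathbb R^6$. No other weights, and no deterministic nonlinear extrapolation from one orbit, can improve it. The numerical constants above have not been optimized.

*Remark 2.* Theorem 2 also holds in every Hadamard space, with barycenters in place of means. Indeed, the proof uses only the inequality "$\ge$" in (7), the bound on the distance between $\sigma(m)$ and $\sigma(m+t)$, and the fact that a mean stays in every closed ball containing the averaged points. The first is the variance inequality. The other two follow from the contraction property of barycenters for the Wasserstein distance $W_1$. Both properties are proved in [21].

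**Corollary 1.** *Let $H$ be infinite-dimensional, $N\ge256$ and $M\ge2^{11}$. Then $\lceil\log_2\log_2N\rceil$ runs of total length at most $N$ suffice to guarantee a residual at most $MR/N$. Every $(k,N)$-method that guarantees this residual, deterministically or with probability at least $\frac12$, satisfies*

$$k\ge\log_2\log_2N-\log_2\log_2(2^{15}M).$$

*Proof.* The first assertion follows from Theorem 2. The second is clear if $k>\log_2\log_2N-3$. Otherwise Theorem 3 gives $N^{2^{-k}}\le2^{15}M$, which is the stated inequality. □

## 4 Application

Let $A$ be a maximal monotone operator with a zero within distance $R$ of $x_0$, and let $T=(I+A)^{-1}$. The orbits of $T$ are those of the proximal point algorithm, whose worst-case residual has order $R/\sqrt N$ [9]. For $N\ge256$, apply (13) with $k=\lceil\log_2\log_2N\rceil$ and put $z=Ty_{k+1}$. Since $y_{k+1}-z\in Az$, we obtain

$$\operatorname{dist}(0,Az)\le2^{11}R/N$$

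from at most $N+1$ proximal steps and $k$ averagings. The examples in Theorem 3 are resolvents, so this number of runs is optimal up to an additive constant.

We now return to the common solution problem of [14], under the following assumptions.

(a) $\mathcal T$ is a nonexpansive semigroup on $C$, and $f:C\to C$ is a contraction with constant $\kappa<1$.

(b) $g:H\to\mathbb R$ is convex with $L$-Lipschitz gradient. Its set of minimizers over $C$ is $\Gamma$.

(c) $\Phi:C\times C\to\mathbb R$ satisfies $\Phi(x,x)=0$ and $\Phi(x,y)+\Phi(y,x)\le0$. It is upper hemicontinuous in $x$, and convex and lower semicontinuous in $y$.

(d) $\psi:C\to H$ satisfies $\langle\psi x-\psi y,x-y\rangle\ge\mu\|\psi x-\psi y\|^2$ for some $\mu>0$.

Condition (d) is the one used in [18], and is stronger than the monotonicity assumed in [14]. Put

$$GEP(\Phi,\psi)=\{x\in C:\ \Phi(x,y)+\langle\psi x,y-x\rangle\ge0\ \text{ for all }y\in C\}.$$

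Let $Q_r$ be the resolvent of $\Phi$, which is firmly nonexpansive [8]. For $0<\gamma<2/L$ and $0<r<2\mu$, define

$$W=P_C(I-\gamma\nabla g)\,Q_r(I-r\psi).$$

For $N\ge256$, let $\mathcal R_Ny$ denote an output of (13) with $y_1=y$ and $k=\lceil\log_2\log_2N\rceil$. By Theorem 2, for every $p\in F(\mathcal T)$,

$$\|\mathcal R_Ny-p\|\le\|y-p\|,\qquad D(\mathcal R_Ny,1)\le2^{11}\|y-p\|/N.\tag{22}$$

**Theorem 5.** *Assume (a)–(d) and $\Upsilon:=F(\mathcal T)\cap\Gamma\cap GEP(\Phi,\psi)\ne\emptyset$. Let $\alpha_n\in(0,1)$ satisfy $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Put $N_n=2^{n+7}$, choose $x_1\in C$, and define*

$$\begin{cases}v_n=\alpha_nf(x_n)+(1-\alpha_n)Wx_n,\\ x_{n+1}=\mathcal R_{N_n}v_n.\end{cases}\tag{23}$$

*Then $\{x_n\}$ converges strongly to the point $z=P_\Upsilon f(z)$. The first $n$ steps use $O(\log\tau_n\log\log\tau_n)$ runs of total length at most $\tau_n:=N_1+\dots+N_n$, and*

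$$D(x_{n+1},1)\le\frac{2^{12}R_0}{\tau_n},\qquad R_0:=\max\Big\{\|x_1-z\|,\frac{\|f(z)-z\|}{1-\kappa}\Big\}.$$

*Proof.* The mappings $P_C(I-\gamma\nabla g)$ and $Q_r(I-r\psi)$ are averaged, with fixed point sets $\Gamma$ and $GEP(\Phi,\psi)$. These sets intersect, so $W$ is averaged and its fixed point set is their intersection [4, Chapter 4]. In particular, for some $c>0$,

$$\|Wx-z\|^2\le\|x-z\|^2-c\|x-Wx\|^2,\qquad x\in C.$$

By (22),

$$\|x_{n+1}-z\|\le\|v_n-z\|\le(1-(1-\kappa)\alpha_n)\|x_n-z\|+\alpha_n\|f(z)-z\|.$$

By induction, $\|x_n-z\|\le R_0$ and $\|v_n-z\|\le R_0$. The residual bound now follows from (22) and $\tau_n<2N_n$. Step $i$ uses $\lceil\log_2(i+7)\rceil$ runs, which gives the count of runs.

Put $s_n=\|x_n-z\|^2$. The inequality $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$, with $b=\alpha_n(f(z)-z)$ and $a+b=v_n-z$, together with the convexity of $\|\cdot\|^2$, gives

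$$s_{n+1}\le(1-(1-\kappa)\alpha_n)s_n+\alpha_nb_n,$$

where

$$b_n=2\langle f(z)-z,v_n-z\rangle-\frac{c(1-\alpha_n)}{\alpha_n}\|x_n-Wx_n\|^2.$$

Suppose that $b_n\ge\varepsilon>0$ along a subsequence. Along it, $\|x_n-Wx_n\|^2=O(\alpha_n)$, and hence $v_n-x_n\to0$. Passing to a further subsequence, assume that $x_n\rightharpoonup x$. By Lemma 4, the point $x$ is fixed by $W$ and by every $G(t)$ with $t\le1$. Thus $x\in\Upsilon$, and

$$\varepsilon\le2\langle f(z)-z,x-z\rangle\le0,$$

a contradiction. Therefore $\limsup b_n\le0$, and Lemma 5 gives $s_n\to0$. □

The rate in Theorem 5 concerns the semigroup residual only. No rate is asserted for the other two problems or for $\|x_n-z\|$. The strong convergence comes from the viscosity term, since Cesàro means alone may converge only weakly, even for firmly nonexpansive mappings [5].
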